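# Efficient Mode Regression: Exact Minimax Constants and Sharp Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kemp and Santos Silva (2010) proved that a kernel mode regression estimator is asymptotically normal at rates approaching $n^{2/7}$, and later work optimized its bandwidth and kernel. We optimize over all procedures. We consider iid data with a fixed number of regressors satisfying a moment condition. The error density has a quadratic expansion at its global mode, and its odd part near the mode is bounded by $L|u|^s$, with $s>2$. The model of Kemp and Santos Silva is contained in the case $s=3$. For known $(s,L)$, we find the exact asymptotic minimax length of equal-tailed confidence intervals for any linear combination of the coefficients. An asymptotically normal estimator attains it under heteroskedasticity of unknown form. When $(s,L)$ is unknown within a compact range, a data-driven estimator has error of order $(\log\log n/n)^{(s-1)/(2s+1)}$ in probability, with the minimax adaptive constant in every norm.

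*JEL classification code:* C13, C14.

*Key words:* Adaptive estimation, Bandwidth choice, Efficiency bound, Modal regression.

## 1. INTRODUCTION

Mode regression describes how the most likely value of a response moves with the regressors. The estimators of Lee (1989, 1993) use a fixed bandwidth and rely on local symmetry or independence of the errors. Kemp and Santos Silva (2010), henceforth KS, dispensed with these restrictions by letting the bandwidth shrink. Their main result, Theorem 2, gives a normal limit at rates just short of $n^{2/7}$.

Yao and Li (2014) derived the asymptotic bias and the optimal bandwidth. Yamasaki and Tanaka (2019), whose work is closest to ours, showed that the biweight is the best non-negative kernel. Kemp, Parente and Santos Silva (2020) treated dependent vector responses, and Ota, Kato and Hara (2019) worked under a linear quantile model. Without regressors, optimal and adaptive rates are known (Has'minskii, 1979, Romano, 1988, Klemelä, 2005, and Arias-Castro, Qiao and Zheng, 2022). However, we know of no counterpart for the mode of Chamberlain's (1987) bound for conditional moment restrictions, that is, an attainable constant that no procedure can improve.

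This paper provides such a constant, in a model that contains that of KS. The result strengthens their theorem in three ways.

First, we obtain asymptotic normality and uniformly valid confidence limits at the rate $n^{2/7}$ itself. The error density need not be differentiable away from the mode, and $7/2$ moments of the regressors suffice where KS need more than five. Faster rates hold for errors closer to local symmetry.

Second, the limits have minimax length among all equal-tailed procedures, constant included. This is achieved by giving each observation its own bandwidth and weight. By the same criterion, the best common bandwidth and non-negative kernel can require an arbitrarily larger sample.

Third, we give a data-driven choice of smoothing, a question raised in the concluding section of KS, and prove that it has the exact adaptive constant.

Several of our tools are borrowed. The equal-tailed criterion is that of Huber (1968). Matching a worst-case bias bound with a least favourable pair of distributions follows Sacks and Ylvisaker (1978), Donoho (1994), and Armstrong and Kolesár (2018). Estimating nuisance functions on a small subsample follows Bickel (1982). The adaptive rule builds on Lepski (1990) and on the multiscale tests of Dümbgen and Spokoiny (2001). Sharp adaptive constants for moment losses in white noise are due to Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001). In a testing problem, Armstrong (2015) found a $\log\log n$ penalty and suggested varying the kernel with the bandwidth to reach a sharp constant.

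Section 2 recalls the common bandwidth estimator. Section 3 presents the model, the estimators and three theorems. Section 4 measures the efficiency gain and Section 5 concludes. All proofs are in the Appendix.

## 2. MODE REGRESSION WITH A COMMON BANDWIDTH

Let
$$y_i=x_i'\beta+\varepsilon_i\qquad(i=1,\dots,n),\tag{1}$$
where $x_i\in\mathbb R^p$ and the conditional error density $f(u|x)$ is maximized at $u=0$. KS maximize $\sum_iK\{(y_i-x_i'b)/\delta\}$ over $b$ in a compact set. Write $a(x)=f(0|x)$ and $\kappa(x)=-f''(0|x)$. Their conditions are that:

- the data are iid and $\beta$ is an interior point;
- $f$ has a strict global maximum, and $f$ and its first three derivatives in $u$ are uniformly bounded;
- $E[\kappa xx']$ is positive definite and $E|x|^{5+\eta}<\infty$ for some $\eta>0$.

For a smooth kernel, they obtain a centred normal limit at rate $(n\delta^3)^{1/2}$ when $n\delta^7\to0$ and $n\delta^{5+\eta}\to\infty$ for some $\eta>0$.

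Fix $c\ne0$ and put $\pi=E[\kappa xx']^{-1}c$. By Theorem 1 of Yamasaki and Tanaka (2019), the resulting estimator of $c'\beta$ has asymptotic absolute bias and variance
$$\frac{\delta^2}{2}\Big|\int u^2K(u)\,du\cdot E[f'''(0|x)\,x'\pi]\Big|,\qquad \frac{\int K'(u)^2du}{n\delta^3}\,E[a\,(x'\pi)^2].\tag{2}$$
Once $\delta$ is optimized, the kernel enters through $(\int u^2K)^3(\int K'^2)^2$. Their Theorem 2 states that the biweight, $K(u)=\frac{15}{16}(1-u^2)_+^2$, minimizes this product among non-negative kernels. This is our benchmark.

## 3. EFFICIENT MODE REGRESSION

### 3.1. Motivation

For $s>2$ and $h>0$, define
$$q=\frac{2s+1}{s-1}=2+\frac3{s-1},\qquad \chi(u)=(1-|u|^{s-1})_+,\qquad \psi_h(u)=u\chi(u/h),$$
with $\psi_0=0$, and
$$\mu=\int u^2\chi=\frac{2(s-1)}{3(s+2)},\qquad \nu=\int u^2\chi^2=\frac{4(s-1)^2}{3(s+2)(2s+1)}.$$
Note that $2<q<5$ and $\int|u|^{s+1}\chi=\mu-\nu=3\mu/(2s+1)$. Dependence on $s$ is usually suppressed.

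An informal calculation explains these definitions. Moving the mode by $\xi$ changes the density near its peak by about $\kappa\xi u$. An asymmetry of size $L|u|^s$ can conceal this change outside a window of half-width $h=(\kappa|\xi|/L)^{1/(s-1)}$. What remains visible is $\kappa\xi\psi_h(u)$, whose chi-square size is $\nu L^{2-q}(\kappa|\xi|)^q/a$. In a regression, $\xi$ is linear in $x$. This suggests that the window should depend on $x$, and that information should be measured by a $q$th moment.

### 3.2. Model Framework

Fix $S=[s_1,s_2]\subset(2,\infty)$, possibly a single point. We call a family $\mathcal P$ of distributions of $(x,y)$ *regular* if its members satisfy the assumptions below with a common distribution $F$, common measurable functions $a>0$, $\kappa\ge0$, $g\ge0$, and common constants $M\ge1$ and $\gamma\in(0,1]$.

**A1** *Sampling.* The data are iid and satisfy (1), with $\beta=\beta(P)$ in a known compact set $\Theta$.

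**A2** *Regressors.* $x$ has distribution $F$, the matrix $E[\kappa xx']$ is positive definite, and $E[|x|^q(1+\kappa^q/a)]<\infty$ for $s=s_1$ and $s=s_2$.

**A3** *Shape of the peak.* $f(0|x)=a(x)\le M$, $\kappa(x)\le M$, and for all $u$,
$$|f(u|x)-a(x)+\kappa(x)u^2/2|\le M|u|^{2+\gamma}.$$

**A4** *Global mode.* For $u\neq0$, $f(u|x)<a(x)$ and $f(u|x)\le a(x)-g(x)\min(u^2,1)$. Moreover, $g(x)>0$ whenever $\kappa(x)>0$.

Each family also carries a constant $u_0>0$, and $\mathcal P(s,L)$ denotes its members with
$$|f(u|x)-f(-u|x)|\le2L|u|^s\qquad(|u|\le u_0).\tag{3}$$
Conditions on $f$ are required for $F$-almost every $x$. None of $F,a,\kappa,g,M,\gamma,u_0$ is known, and no continuity in $x$ is imposed. Lee's local symmetry is (3) with $L=0$.

Evaluating A3 at $u^\gamma=\kappa/(4M)$ and using $f\ge0$ gives, for a constant $C$,
$$\kappa^{2+\gamma}\le Ca^\gamma.\tag{4}$$

Every distribution admitted by KS is covered. Taylor's theorem gives A3 with $\gamma=1$, and (3) with $s=3$ and $L=\sup|f'''|/6$. Their densities are Lipschitz and so vanish at infinity. Hence $g=\inf_{u\ne0}\{a-f(u|x)\}/\min(u^2,1)$ is positive where $\kappa>0$. By (4), $\kappa^q/a$ is bounded for $q\geq3$, so A2 holds for any $S\subset(2,4]$. For $S=\{3\}$, the moment condition in A2 reduces to $E|x|^{7/2}<\infty$.

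The role of the information matrix is played by a norm and its dual:
$$\|v\|_s=\Big(E\Big[\frac{(\kappa|x'v|)^q}{a}\Big]\Big)^{1/q},\qquad \Gamma_s(c)=\max\{c'v:\|v\|_s\le1\}.\tag{5}$$
By A2 and dominated convergence, $\|v\|_s$ is jointly continuous in $(s,v)$.

*First stage.* Put $\ell=\log n$, $m=\lceil n/\ell\rceil$ and $N=n-m$. Let $W$ be a symmetric $C^3$ density vanishing outside $[-1,1]$. Let $\tilde\beta$ maximize $\sum_{i\le m}W\{n^{1/5}(y_i-x_i'b)\}$ over $\Theta$, and let $\Theta_n$ be the closed ball of radius $\ell n^{-1/5}$ around $\tilde\beta$.

Divide $[-\ell,\ell)^p$ into $\lceil n^{1/(100p)}\rceil^p$ congruent cubes. For a cube $R$ containing $m_R$ of the first $m$ regressors, set $w=n^{-1/6}$ and
$$\hat a_R=\frac1{m_Rw}\sum_{i\le m,\,x_i\in R}W\Big(\frac{y_i-x_i'\tilde\beta}w\Big),\qquad
\hat\kappa_R=\frac{-1}{m_Rw^3}\sum_{i\le m,\,x_i\in R}W''\Big(\frac{y_i-x_i'\tilde\beta}w\Big).$$
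Call $R$ *active* if $m_R\ge mn^{-1/50}$ and $\min(\hat a_R,\hat\kappa_R)\ge1/\ell$. The functions $(\hat a,\hat\kappa)$ equal $(\hat a_R,\hat\kappa_R)$ on each active cube and $(1,0)$ elsewhere. A subscript $i$ denotes evaluation at $x_i$.

*Scores.* Let $E_N$ be the average over $i>m$, and put $\|v\|_{s,n}^q=E_N[(\hat\kappa|x'v|)^q/\hat a]$. For $\|v\|_{s,n}=1$, define
$$Z(b;s,\delta,v)=\frac1{(\nu N\delta^3)^{1/2}}\sum_{i>m}\frac{\hat\kappa_i\,x_i'v}{\hat a_i}\,\psi_{h_i}(y_i-x_i'b),\qquad h_i=\delta\,(\hat\kappa_i|x_i'v|)^{1/(s-1)}.\tag{6}$$
If $\|\cdot\|_{s,n}$ fails to be a norm, the estimators below may be defined arbitrarily. All selections are taken to be measurable.

### 3.3. Asymptotic Results

The bias and standard deviation will be expressed through
$$B(\delta)=\frac{3L\delta^{s-1}}{2s+1},\qquad \sigma(\delta)=\frac{\nu^{1/2}}{\mu(N\delta^3)^{1/2}}.$$
For $z>0$, set
$$\delta_n^*(z)=\Big(\frac{z^2}{\nu L^2n}\Big)^{1/(2s+1)},\qquad r_n(z)=r_n(z;s,L)=L^{3/(2s+1)}\Big(\frac{z^2}{\nu n}\Big)^{1/q}.$$
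Substitution shows that, at $\delta=\delta_n^*(z)$,
$$B(\delta)+z(N/n)^{1/2}\sigma(\delta)=r_n(z),\qquad n\nu L^{2-q}r_n(z)^q=z^2.\tag{7}$$

#### 3.3.1. Asymptotic Normality

Let $K(u)=\mu^{-1}\int_{|u|}^\infty\psi_1$, which is the biweight when $s=3$. Let $\bar\beta$ maximize $\sum_{i>m}\mathbf 1[\hat\kappa_i>0]K\{(y_i-x_i'b)/\delta\}$ over $\Theta_n$. Let $\hat v$ maximize $c'v$ subject to $\|v\|_{s,n}\le1$, and put $\hat\Gamma=c'\hat v$. We estimate $c'\beta$ by
$$\hat\theta=c'\bar\beta+\hat\Gamma\,\sigma(\delta)\,Z(\bar\beta;s,\delta,\hat v).\tag{8}$$

Fix $\alpha\in(0,1/2)$ and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution $\Phi$. Confidence limits $T_n^-\le T_n^+$ are *valid* on $\mathcal P(s,L)$ if
$$\limsup_{n}\sup_{P\in\mathcal P(s,L)}\max\{P(T_n^->c'\beta),\,P(T_n^+<c'\beta)\}\le\alpha.$$

**Theorem 1** *Let $\mathcal P$ be regular, $s\in S$, $L>0$ and $c\ne0$. Suppose that $n\delta^{2s+1}=O(1)$ and $n\delta^{5+\eta}\to\infty$ for some $\eta>0$. Then there are random variables $b_n(P)$ with $|b_n(P)|\le\hat\Gamma B(\delta)$ such that, uniformly over $\mathcal P(s,L)$,*
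$$\hat\Gamma\xrightarrow{p}\Gamma_s(c),\qquad \frac{\hat\theta-c'\beta-b_n(P)}{\hat\Gamma\,\sigma(\delta)}\xrightarrow{D}\mathcal N[0,1].$$
*In particular, for $\delta=\delta_n^*(z_\alpha)$, the limits $\hat\theta\pm\hat\Gamma r_n(z_\alpha)$ are valid on $\mathcal P(s,L)$.*

With $s=3$ and the bandwidths of KS, the bias is negligible and the limit is centred, as in their theorem. At the optimal bandwidth, the half-length of the interval is asymptotically
$$\Gamma_3(c)\,L^{3/7}\Big(\frac{105\,z_\alpha^2}{16\,n}\Big)^{2/7}.$$

#### 3.3.2. The Efficiency Bound

Let $P_0$ be a member of any regular family, with $\beta(P_0)$ interior to $\Theta$. Call a regular family *$\epsilon$-local* if it has the same $F$, $a$ and $\kappa$ as $P_0$, and all its members lie within total variation distance $\epsilon$ of $P_0$.

**Theorem 2** *For every $s\in S$, $L>0$, $c\neq0$ and $\epsilon\in(0,1)$, there is an $\epsilon$-local family $\mathcal P$ such that all confidence limits that are valid on $\mathcal P(s,L)$ satisfy*
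$$\liminf_n\sup_{P\in\mathcal P(s,L)}P\{T_n^+-T_n^-\ge2(1-\epsilon)\Gamma_s(c)\,r_n(z_\alpha)\}>0.$$

Theorem 1 applies to this family, and the probability that its interval is longer than $2(1+\epsilon)\Gamma_s(c)r_n(z_\alpha)$ tends to zero uniformly. In this sense, $2\Gamma_s(c)r_n(z_\alpha)$ is the exact local minimax length. The competitors in Theorem 2 may depend on $F$, $a$ and $\kappa$, so estimating these objects costs nothing to first order.

#### 3.3.3. Data-Driven Smoothing

Now let $s_1<s_2$, with $s$ and $L$ unknown. Put $\lambda=(2\log\log n)^{1/2}$ and consider the bandwidths
$$\delta_j=\ell^{-1}n^{-1/(2s_1+1)}(1+1/\lambda)^j\qquad(j=0,1,\dots)$$
that do not exceed $\ell n^{-1/(2s_2+1)}$. Let $s(j)$ be the larger of $s_1$ and the solution $s'$ of $\delta_j=\ell n^{-1/(2s'+1)}$. Let $V$ be a $(1/\lambda)$-net of the Euclidean unit sphere with $O(\lambda^{p-1})$ points, and put
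$$Z_j^*(b)=\max_{v\in V}\big|Z\big(b;s(j),\delta_j,v/\|v\|_{s(j),n}\big)\big|.$$
Say that $b\in\Theta_n$ *passes at level* $j$ if
$$Z_j^*(b)\le\lambda^{1/4}\quad\text{and}\quad Z_{j'}^*(b)\le\lambda+\lambda^{1/4}\ \text{ for all }j'<j.$$
Let $\check\beta$ be a point that passes at the highest level at which any point passes. If there is no such level, put $\check\beta=\tilde\beta$.

**Theorem 3** *Let $s_1<s_2$ and $\epsilon\in(0,1)$.*

*(i) For every regular family and every compact set $\mathcal L\subset(0,\infty)$,*
$$\sup_{s\in S,\,L\in\mathcal L}\ \sup_{P\in\mathcal P(s,L)}P\{\|\check\beta-\beta\|_s>(1+\epsilon)\,r_n(\lambda;s,L)\}\to0.$$

*(ii) Let $|\cdot|_\circ$ be a nonzero seminorm and $\Gamma_s^\circ=\max\{|v|_\circ:\|v\|_s\le1\}$. For every $P_0$ as above, every $L>0$ and every nondegenerate interval $S'\subset S$, there is an $\epsilon$-local family on which every estimator $T_n$ satisfies*
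$$\sup_{s\in S'}\ \sup_{P\in\mathcal P(s,L)}P\{|T_n-\beta|_\circ>(1-\epsilon)\,\Gamma_s^\circ\,r_n(\lambda;s,L)\}\to1.$$

Since $|v|_\circ\le\Gamma_s^\circ\|v\|_s$, the single estimator $\check\beta$ attains the bound in (ii) for every seminorm. This includes the Euclidean error and the error in each coefficient.

### 3.4. Implementation Issues

Finding $\hat v$ is a convex problem, equivalent to minimizing a weighted sum of $|x_i'v|^q$ subject to $c'v=1$. Given $\hat v$, (8) is an explicit correction to an estimator of the KS type. The confidence limits require the user to supply $s$ and $L$.

The first-stage tuning constants were chosen to keep the proofs short. The approximations in Theorem 3 improve only as $\log\log n$ grows, so its thresholds would need calibration in applications.

## 4. AN ILLUSTRATION: THE COST OF A COMMON BANDWIDTH

Take $s=3$, for which (3) allows $|f'''(0|x)|\le6L$. With the biweight kernel, the largest bias and the standard deviation in (2) are asymptotically $B(\delta)E|x'\pi|$ and $\sigma(\delta)\{E[a(x'\pi)^2]\}^{1/2}$. After rescaling $\delta$ by a constant, they become $\Gamma_KB(\delta)$ and $\Gamma_K\sigma(\delta)$, where
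$$\Gamma_K=(E|x'\pi|)^{3/7}\,\big(E[a(x'\pi)^2]\big)^{2/7}.$$
Theorem 1 gives the same pair with $\Gamma_3(c)$ in place of $\Gamma_K$. Hölder's inequality with exponents $7/2$, $7/3$ and $7/2$ yields
$$c'v=E[\kappa\,(x'v)(x'\pi)]\le\|v\|_3\,\Gamma_K,$$
so $\Gamma_3(c)\le\Gamma_K$. To reach the same interval length, or the same worst-case mean squared error of the limit distribution, the benchmark therefore needs $\{\Gamma_K/\Gamma_3(c)\}^{7/2}$ times as many observations.

The loss occurs even when $a$ and $\kappa$ are constant. Let $x=(1,x_2)'$, with $x_2$ symmetric and of unit variance, and let $c=(0,1)'$. By symmetry and convexity, $E|v_1+x_2|^{7/2}$ is smallest at $v_1=0$. Hence
$$\{\Gamma_K/\Gamma_3(c)\}^{7/2}=(E|x_2|)^{3/2}\,E|x_2|^{7/2}.$$
For a normal regressor this is about $1.53$. If $|x_2|$ equals $T$ with probability $1/(2T^2)$ and is otherwise constant, the ratio grows like $T^{3/2}$.

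With only an intercept, $\Gamma_K=\Gamma_3(c)$. In that case Theorem 2 shows that no procedure improves on the interval length given by the biweight.

## 5. CONCLUDING REMARKS

Under a bound on local asymmetry, the information about a linear conditional mode is summarized by the norm (5). It determines both the minimax length of equal-tailed intervals and the exact cost of not knowing the degree of asymmetry.

Two limits of the optimality results should be kept in mind. The lower bounds refer to the class (3), and our least favourable densities are not three times differentiable. Under the narrower restriction $\sup|f'''|\le6L$, the upper bounds and the comparison in Section 4 still apply, but a smaller constant may be attainable. We also do not identify the minimax constant for mean squared error.

## APPENDIX

Positive constants $C$ and $\zeta$ may change from line to line. They and all order symbols are uniform over the family, over $s\in S$, and over $L$ in a compact subset of $(0,\infty)$. The symbol $\tilde O$ ignores fixed powers of $\ell$. We write $\mathcal F$ for the $\sigma$-field generated by the first $m$ observations and all the regressors. Statements are made for large $n$.

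Bernstein's inequality states that a sum of independent centred variables, each bounded by $A$ and with total variance $\Sigma$, exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2\Sigma+2Az/3)\}$. We use it as follows. Consider polynomially many averages of $k\in\{m,N\}$ independent terms, each bounded by $A$ and with variance at most $\Sigma$. With probability at least $1-1/n$, every average is within
$$O\{(\Sigma\ell/k)^{1/2}+A\ell/k\}\tag{9}$$
of its mean. If an average and its mean are $n$-Lipschitz in a bounded parameter, a grid of mesh $n^{-3}$ makes (9) uniform in that parameter, with an extra error $O(n^{-2})$.

### A.1 Proof of Theorem 1

The proof rests on three lemmas, given below. Lemma 1 controls the first stage, Lemma 2 linearizes a general kernel score, and Lemma 3 describes the score (6). We work on the event $\mathcal E_n$ of Lemma 1 and write $\sigma=\sigma(\delta)$.

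First, apply Lemma 2 to each coordinate of $\omega_i=x_i\mathbf 1[\hat\kappa_i>0]$, with $h_i=\delta$. The resulting vector $U(b-\beta)$ is a positive multiple of the gradient of the criterion defining $\bar\beta$. Since $\Theta_n$ is convex and contains $\beta$, the vector $t=\bar\beta-\beta$ satisfies $t'U(t)\ge0$. By Lemma 1(ii)–(iii), the eigenvalues of $E_N[\omega\kappa x']$ are bounded away from zero. Hence
$$|t|\le C\delta^{-3}\{|U(0)|+n^{-1}\}.$$
Given $\mathcal F$, the mean of $U(0)$ is $\tilde O(\delta^{s+2})$ by (3), and its standard deviation is $\tilde O\{(\delta^3/n)^{1/2}\}$. As $\delta^{s-1}=O(\sigma)$, Chebyshev's inequality gives $|t|=\tilde O(\sigma)$ with probability tending to one.

Second, the vector $D(v)$ of Lemma 3 is the gradient of $\|\cdot\|_{s,n}$ at a unit vector $v$. The Lagrange condition for $\hat v$ is therefore $c=\hat\Gamma D(\hat v)$. By Lemma 3(i), the terms linear in $t$ cancel in (8), leaving
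$$\hat\theta-c'\beta=\hat\Gamma\sigma\{Z(\beta;s,\delta,\hat v)+O(n^{-\zeta})\}.$$

Put $b_n(P)=\hat\Gamma\sigma E[Z(\beta;s,\delta,\hat v)|\mathcal F]$ on $\mathcal E_n$, and zero elsewhere. Lemma 3(ii) gives the normal limit, Lemma 3(iii) bounds $b_n(P)$, and Lemma 1(iii) gives $\hat\Gamma\to\Gamma_s(c)$. Validity of the limits follows from (7). ■

Call a function *tame* if it vanishes outside the active cubes and, on each active cube, its supremum norm and Lipschitz constant are $\tilde O(1)$.

**Lemma 1** *There are events $\mathcal E_n\in\mathcal F$ with $\inf_PP(\mathcal E_n)\to1$ on which:*

*(i) $\beta\in\Theta_n$ and $\hat a,\hat\kappa\le2M$;*

*(ii) for every tame $\phi$, the quantities $E_N[\phi(a-\hat a)]$, $E_N[\phi(\kappa-\hat\kappa)]$ and $E_N\phi-\int\phi\,dF$ are $O(n^{-\zeta})$;*

*(iii) $\|v\|_{s,n}/\|v\|_s\to1$ uniformly in $s\in S$ and $v\ne0$, and the eigenvalues of $E_N[\hat\kappa xx']$ are bounded away from zero.*

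**Proof.** First, put $w_0=n^{-1/5}$ and $Q(t)=(mw_0)^{-1}\sum_{i\le m}W\{(\varepsilon_i-x_i't)/w_0\}$. Since $E|x|<\infty$, $EQ$ is $n$-Lipschitz, and so is $Q$ with probability tending to one. Thus (9), with $A,\Sigma=O(1/w_0)$, gives $|Q-EQ|=O(\ell n^{-2/5})$ on $\Theta-\beta$.

By A3, $EQ(0)\ge Ea-Cw_0^2$. By A4 and the inequality $\min(\xi^2,1)\le2\min\{(\xi+u)^2,1\}+2u^2$,
$$EQ(t)\le Ea-\tfrac12E[g\min\{(x't)^2,1\}]+Cw_0^2\le Ea-|t|^2/C+Cw_0^2.$$
The last step holds because $t$ is bounded and $E[gxx'\mathbf 1[|x|\le T]]$ is positive definite for large $T$. Hence $|\tilde\beta-\beta|=O(\ell^{1/2}n^{-1/5})$, and $\beta\in\Theta_n$.

Second, let $a_R$ and $\kappa_R$ be the $F$-averages of $a$ and $\kappa$ on $R$. By (9), simultaneously for all cubes, $m_R/m$, $E_N\mathbf 1_R$, $E_N[a\mathbf 1_R]$ and $E_N[\kappa\mathbf 1_R]$ are within $\tilde O(n^{-1/2})$ of their means.

For $x$ in a cube and $|t|\le\ell n^{-1/5}$, we have $|x't|\le w$. Then A3 gives
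$$\int W(u)f(x't+wu|x)\,du=a+O(w^2),\qquad -w^{-2}\!\int W''(u)f(x't+wu|x)\,du=\kappa+O(w^\gamma).$$
Replace $\tilde\beta$ by $\beta+t$ in $m_R\hat a_R/m$ and $m_R\hat\kappa_R/m$. By (9), with $\Sigma=O(w^{-5})$ and $A=O(w^{-3})$, these averages are within $\tilde O(n^{-1/12})$ of their means, uniformly in $R$ and $t$.

Let $\mathcal E_n$ be the intersection of the events used so far. On it,
$$|\hat a_R-a_R|+|\hat\kappa_R-\kappa_R|=O(n^{-\zeta})\quad\text{whenever }m_R\ge mn^{-1/50}.\tag{10}$$
This completes (i). There are $O(n^{1/100})$ cubes, so summing the preceding bounds proves (ii) for tame functions that are constant on cubes. Every tame function is uniformly within $\tilde O(n^{-1/(100p)})$ of such a function, and (ii) follows.

Third, take any sequence of samples in $\mathcal E_n$, any $s_n\to s$, and any Euclidean unit vectors $v_n\to v$. Write $q_n=q(s_n)$. By (ii) and compactness, the first claim in (iii) follows if
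$$\int\frac{(\hat\kappa|x'v_n|)^{q_n}}{\hat a}\,dF\to\|v\|_s^q.\tag{11}$$

The cubes excluded from (10) have total $F$-measure $O(n^{-1/100})$. The step functions with values $a_R$ and $\kappa_R$ converge to $a$ and $\kappa$ in $L^1(F)$. This is clear for continuous compactly supported functions, and it extends because averaging is an $L^1$ contraction. Thus $(\hat a,\hat\kappa)\to(a,\kappa)$ in $F$-measure on $\{\kappa>0\}$. Fatou's lemma shows that the lower limit in (11) is at least $\|v\|_s^q$. Applied to $\hat\kappa(x'v_n)^2$, the same argument proves the eigenvalue claim.

For the upper limit, replace $\hat\kappa_R^{q_n}/\hat a_R$ by $\kappa_R^{q_n}/a_R$ on each active cube, and $|x'v_n|$ by its infimum there. The integral changes by $O(n^{-\zeta})$. The function $(\kappa,a)\mapsto\kappa^q/a$ is jointly convex for $q\ge2$. By Jensen's inequality, the new integral is at most $\|v_n\|_{s_n}^{q_n}$, which tends to $\|v\|_s^q$. ■

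In the next two lemmas, we work on $\mathcal E_n$ and assume that $n^{-1/5+\eta'}\le\delta\le n^{-\eta'}$ for a fixed $\eta'>0$. This covers the bandwidths of Theorems 1 and 3.

**Lemma 2** *Let $\omega_i=\tilde O(1)$ and $0\le h_i=\tilde O(\delta)$ be $\mathcal F$-measurable, with $\omega_i=0$ outside the active cubes. Put $U(t)=E_N[\omega\,\psi_h(\varepsilon-x't)]$. With conditional probability at least $1-1/n$, for all $|t|\le2\ell n^{-1/5}$,*
$$U(t)=U(0)-\mu E_N[\omega\kappa h^3x']\,t+O(n^{-\zeta}\delta^3|t|+n^{-1}).$$

**Proof.** The function $\psi_h$ is $(s-1)$-Lipschitz for every $h$. With $\xi=x't$, the increment $\psi_h(u-\xi)-\psi_h(u)$ is therefore $\tilde O(|t|)$. It vanishes unless $|u|\le h+|\xi|=\tilde O(\delta)$.

Because $\psi_h$ is odd, the integral of this increment against $a-\kappa u^2/2$ is exactly $-\mu\kappa h^3\xi$. Its integral against the remainder in A3 is $\tilde O(|t|\delta^{3+\gamma})$. This accounts for the conditional mean.

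For the centred part, use (9) with $A=\tilde O(|t|)$ and $\Sigma=\tilde O(|t|^2\delta)$. The resulting bound is $\tilde O\{|t|\delta^3(n\delta^5)^{-1/2}\}+O(n^{-1})$, which has the required order. ■

**Lemma 3** *Let $v$ be $\mathcal F$-measurable with $\|v\|_{s,n}=1$. Write $Z(b)=Z(b;s,\delta,v)$, $\sigma=\sigma(\delta)$ and $D(v)=E_N[\hat\kappa^q|x'v|^{q-2}(x'v)\,x/\hat a]$.*

*(i) With conditional probability at least $1-1/n$, for all $b\in\Theta_n$,*
$$\sigma\{Z(b)-Z(\beta)\}=-D(v)'(b-\beta)+O\{n^{-\zeta}(|b-\beta|+\sigma)\}.$$

*(ii) Given $\mathcal F$, the distribution function of $Z^0=Z(\beta)-E[Z(\beta)|\mathcal F]$ is uniformly within $O(n^{-\zeta})$ of $\Phi$. Also, $P(|Z^0|>z|\mathcal F)\le3e^{-z^2/2}$ for $0\le z\le\ell$.*

*(iii) If $P\in\mathcal P(s_0,L)$ with $s\le s_0\le s_2$, then*
$$\sigma\,|E[Z(\beta)|\mathcal F]|\le\frac{3L}{2s+1}\,\delta^{s_0-1}(C\ell)^{s_0-s}.$$

**Proof.** By Lemma 1, $|v|\le C$. Hence $\omega_i=\hat\kappa_ix_i'v/\hat a_i$ is $\tilde O(1)$ and $h_i\le C\ell\delta$. With these choices, $\sigma Z(b)=U(b-\beta)/(\mu\delta^3)$. Since $h^3=\delta^3(\hat\kappa|x'v|)^{q-2}$, Lemma 1(ii) gives $\delta^{-3}E_N[\omega\kappa h^3x]=D(v)+O(n^{-\zeta})$. Part (i) follows from Lemma 2 and $(n\delta^3)^{-1}=O(n^{-\zeta}\sigma)$.

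By A3, $\operatorname{Var}\{\psi_h(\varepsilon)|x\}=\nu ah^3+O(h^5)$. Lemma 1(ii) then gives
$$\operatorname{Var}(Z^0|\mathcal F)=E_N[(\hat\kappa|x'v|)^qa/\hat a^2]+O(n^{-\zeta})=1+O(n^{-\zeta}).$$
Each summand of $Z^0$ is $\tilde O\{(n\delta)^{-1/2}\}$. The Berry–Esseen and Bernstein inequalities prove (ii).

Finally, $h_i\le u_0$. By (3) and the oddness of $\psi_h$,
$$|E[\psi_h(\varepsilon)|x]|\le Lh^{s_0+2}\int|u|^{s_0+1}\chi\le\frac{3\mu L}{2s+1}\,h^{s+2}(C\ell\delta)^{s_0-s}.$$
As $1+(s+2)/(s-1)=q$, we have $E_N[|\omega|h^{s+2}]=\delta^{s+2}$. This proves (iii). ■

### A.2 Proof of Theorem 2

We use two distributions from the family built in Lemma 4 below. Choose $v$ with $\|v\|_s=1-\epsilon$ and $c'v=(1-\epsilon)\Gamma_s(c)$. Take $\rho$ so small that $I=I_\rho(s,v)<1$. Put $r=r_n(z_\alpha)$, and let $P_\pm=P_{\pm rv,s}$. Under these laws, $c'\beta$ equals $\theta_\pm=c'\beta_0\pm rc'v$.

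By Lemma 4, we may replace $P_\pm$ by $\tilde P_\pm=(1+\Delta_\pm)\bar P$, changing probabilities for the sample by $o(1)$. The function $\Delta=(\Delta_+-\Delta_-)/(1+\Delta_-)$ tends to zero uniformly and has mean zero under $\tilde P_-$. By (7), (12) and the triangle inequality,
$$\limsup_n\, n\int\Delta^2\,d\tilde P_-\le4Iz_\alpha^2.$$

Consider a subsequence along which $n\int\Delta^2d\tilde P_-\to\tau^2$. Expanding the logarithm and applying the Lindeberg theorem shows that $\Lambda_n=\sum_i\log\{1+\Delta(x_i,y_i)\}$ converges under $\tilde P_-$ to $\mathcal N[-\tau^2/2,\tau^2]$. The smallest sum of the two error probabilities of a test is $E\min(1,e^{\Lambda_n})$, which tends to $2\Phi(-\tau/2)$. Therefore
$$P_+(T_n^+<\theta_+)+P_-(T_n^+\ge\theta_+)\ge2\Phi(-I^{1/2}z_\alpha)-o(1).$$

If $T_n^+\ge\theta_+$, then either $T_n^->\theta_-$ or $T_n^+-T_n^-\ge\theta_+-\theta_-$. Validity now implies
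$$\liminf_nP_-(T_n^+-T_n^-\ge2rc'v)\ge2\Phi(-I^{1/2}z_\alpha)-2\alpha>0.\qquad■$$

**Lemma 4** *Fix $P_0$, $L$ and $\epsilon$, and write $\beta_0=\beta(P_0)$. For $\rho>0$, put $\bar\kappa=\kappa+4\rho^2a$ and*
$$I_\rho(s,v)=(1-\rho)^{-s(q-2)}E[\kappa^2\bar\kappa^{q-2}|x'v|^q/a].$$
*This is continuous in $s$ and tends to $\|v\|_s^q$ as $\rho\to0$. For every small $\rho$, there are a law $\bar P$ and an $\epsilon$-local family $\mathcal P=\{P_{t,s}:|t|\le t_0,\ s\in S\}$, with $t_0>0$, such that:*

*(i) $P_{t,s}\in\mathcal P(s,L)$ and $\beta(P_{t,s})=\beta_0+t$.*

*(ii) Let $v$ be fixed, and let $s\in S$ and $0<r=O(n^{-1/q(s_1)})$ depend on $n$. Then there are laws $(1+\Delta_n)\bar P$ at total variation distance $o(1/n)$ from $P_{rv,s}$, with $\sup|\Delta_n|\to0$ and*
$$\int\Delta_n^2\,d\bar P=\nu L^{2-q}r^q\{I_\rho(s,v)+o(1)\}.\tag{12}$$

**Proof.** The claims about $I_\rho$ follow from A2 by dominated convergence. Below, constants may depend on $\rho$, and $x$ is often suppressed.

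*First, we make the error density $f_0$ of $P_0$ symmetric near its mode.* Let $\rho\le\min\{1/(4M),1/(2s_2)\}$. Put $k=\max\{1,1/(5-q(s_1))\}$ and $d=(a/M)^k$. Then $d\le1$, $\kappa d\le a$, and $d^{5-q}\le a$ for all $s\in S$. Define
$$\bar f(u)=\begin{cases}a(1-u^4)-\tfrac12\kappa\min(u^2,d^2),&|u|\le\rho,\\[2pt] f_0\big(\operatorname{sgn}(u)\{\rho+(|u|-\rho)/\vartheta\}\big),&|u|>\rho,\end{cases}$$
where $\vartheta=(1-\int_{-\rho}^\rho\bar f)/(1-\int_{-\rho}^\rho f_0)$. This is a density. On $[-\rho,\rho]$ it is even, Lipschitz and at least $a/2$, and almost everywhere there
$$|\bar f'(u)|\le\kappa|u|\mathbf 1[|u|\le d]+4a|u|^3\le\min(\bar\kappa|u|,2a).\tag{13}$$

By (4), $\kappa\le Cd^{\gamma'}$ with $\gamma'=\gamma/\{k(2+\gamma)\}$. Hence $\kappa u^2\le C|u|^{2+\gamma'}$ for $|u|>d$, and $\bar f$ satisfies A3 with exponent $\gamma'$ and a larger $M$. It satisfies A4 with $\min(\kappa d^2/2,g\rho^2)$ in place of $g$.

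Let $\bar P$ have regressor distribution $F$, coefficient $\beta_0$ and error density $\bar f$. As $\rho\to0$, we have $\vartheta\to1$. Continuity of translations and dilations in $L^1$, followed by dominated convergence in $x$, shows that $\bar P\to P_0$ in total variation.

*Second, we move the mode by $\xi$.* Put $L_\rho=L(1-\rho)^s$ and, for $0<|\xi|\le\xi_0$,
$$h=\max\{(\bar\kappa|\xi|/L_\rho)^{1/(s-1)},\ |\xi|/\rho\},\qquad G(u)=u+\xi\chi(u/h).$$
Here $\xi_0$ is a constant so small that $h\le\rho$ for all $x$ and $s$. Since $|G'-1|\le(s-1)\rho\le1/2$, the map $G$ is an increasing bijection. It is the identity outside $[-h,h]$.

The function $\varphi_\xi=\bar f\circ G^{-1}$ is a density. Indeed, $\int\varphi_\xi=\int\bar fG'=1$, because $\bar f$ is even on $[-h,h]$ and $\chi'$ is odd. Its unique mode is $G(0)=\xi$.

Let $f_\xi(u)=\varphi_\xi(u+\xi)$. Then $f_\xi(u)=\bar f(\bar u)$, where
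$$u=\bar u-\xi\min(|\bar u/h|^{s-1},1),\qquad\text{so that}\qquad|u-\bar u|\le\rho|\bar u|.$$
For $|u|\le\rho/2$, we have $|\bar u|\le|u|/(1-\rho)\le\rho$, and (13) gives
$$|f_\xi(u)-\bar f(u)|\le\bar\kappa|\xi|h^{1-s}(1-\rho)^{-s}|u|^s\le L|u|^s.$$
Thus $f_\xi$ satisfies (3) with $u_0=\rho/2$. It satisfies A3 with the same $a$ and $\kappa$ and exponent $\min(\gamma',s_1-2)$; for $|u|>\rho/2$, this only requires enlarging $M$. It satisfies A4, with the function $g$ of $\bar f$ divided by four, because $|\bar u|\ge|u|/2$.

For $\xi=0$ or $|\xi|>\xi_0$, put $f_\xi=\bar f$. Let $P_{t,s}$ have regressor distribution $F$, coefficient $\beta_0+t$ and error density $f_{x't}$. For small $t_0$, these laws form a regular family satisfying (i).

*Third, we measure the perturbation.* When $0<|x't|\le\xi_0$, the conditional density of $y-x'\beta_0$ under $P_{t,s}$ is $\varphi_{x't}$. Since $|G^{-1}(u)-u|\le|\xi|$, (13) implies
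$$|\varphi_\xi-\bar f|\le4|\xi|\,\bar f.\tag{14}$$
Hence $P_{t,s}\to\bar P$ in total variation as $t\to0$, uniformly in $s$. The family is therefore $\epsilon$-local for small $\rho$ and $t_0$.

By the Cauchy–Schwarz inequality and Fubini's theorem,
$$H(\xi,x):=\int_{-h}^h\frac{(\varphi_\xi-\bar f)^2}{\bar f}\le\frac{8\xi^2}a\int_{-h}^h\bar f'^{\,2}.$$
If the first term defines $h$, then (13) bounds this by $C\xi^2\bar\kappa^2h^3/a\le C|\xi|^q\bar\kappa^q/a$. If $h=|\xi|/\rho$, use instead
$$\int_{-h}^h\bar f'^{\,2}\le C\{\min(h,d)^3+a^2h^7\}\le C\{h^{q-2}d^{5-q}+a^2h^7\}\le Cah^{q-2}.$$
In both cases,
$$H(\xi,x)\le C|\xi|^q(1+\kappa^q/a).\tag{15}$$

Now fix $x$ and let $\xi\to0$. Eventually the first term defines $h$ and $h<d$, while $\xi/h\to0$. On $[-h,h]$, we have $\bar f'(u)=-\kappa u+O(h^3)$ and $u-G^{-1}(u)=\xi\chi(u/h)+O(\xi^2/h)$. Therefore $\varphi_\xi-\bar f=\kappa\xi\psi_h+o(|\xi|h)$ there. It follows that, uniformly in $s$,
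$$H(\xi,x)/|\xi|^q\to\nu\,(\kappa^2/a)\,(\bar\kappa/L_\rho)^{q-2}.\tag{16}$$

*Finally, we discard large regressors.* Since $E|x|^{q(s_1)}<\infty$, we have $nF(r|x'v|>\tau)\to0$ for every $\tau>0$. This remains true for some sequence $\tau_n\to0$ with $\tau_n/r\to\infty$. Define $(1+\Delta_n)\bar P$ to agree with $P_{rv,s}$ where $r|x'v|\le\tau_n$, and with $\bar P$ elsewhere. Its distance from $P_{rv,s}$ is $o(1/n)$, and $|\Delta_n|\le4\tau_n$ by (14). Equation (12) follows from (15), (16) and A2 by dominated convergence. ■

### A.3 Proof of Theorem 3

**Part (i).** Fix $P\in\mathcal P(s,L)$ and work on $\mathcal E_n$. Let $Z_{j,v}$ denote the scores entering $Z_j^*(\beta)$, and let $\sigma_j$ be $\sigma(\delta_j)$ computed with exponent $s(j)$.

Let $j_0$ be the last index with $\delta_j\le n^{-1/(2s+1)}$, and $j_1$ the last with $\delta_j\le\delta^*=\delta_n^*(\lambda)$. Then
$$j_0\le j_1,\qquad j_1-j_0=O(\lambda\log\lambda),\qquad\delta_{j_1}/\delta^*\to1,\qquad\delta_{j_1}/\delta_{j_0}=O(\lambda^{2/(2s+1)}).$$

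First, consider the bias. For $j\le j_1$, write $\delta_j=e^{-u}n^{-1/(2s+1)}$, so that $u\ge-C\log\lambda$. The definition of $s(j)$ gives $0\le s-s(j)\le C(u+\log\ell)/\ell$. Consequently,
$$(C\ell)^{s-s(j)}\le\exp\{C(|u|+\log\ell)(\log\ell)/\ell\}.$$
If $j\le j_0$, then $u\ge0$, and Lemma 3(iii) yields
$$|E[Z_{j,v}|\mathcal F]|\le C\exp\{-(s+\tfrac12)u+o(1)(u+1)\}\le C.\tag{17}$$
If $j_0\le j\le j_1$, then $|u|=O(\log\lambda)$ and $s(j)-s\to0$ uniformly. The same lemma yields
$$\sigma_j|E[Z_{j,v}|\mathcal F]|\le\{1+o(1)\}B(\delta^*).\tag{18}$$

Second, consider the noise. There are $O(\ell\lambda^p)$ pairs $(j,v)$, and $e^{-(\lambda+1)^2/2}\le e^{-\lambda}/\ell$. Only $O(\lambda^p\log\lambda)$ pairs have $j_0\le j\le j_1$. By Lemma 3(ii), with probability tending to one,
$$|Z_{j,v}-E[Z_{j,v}|\mathcal F]|\le\begin{cases}\lambda+1&\text{for all }(j,v),\\ \lambda^{1/4}/2&\text{for }j_0\le j\le j_1.\end{cases}\tag{19}$$
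By (17) and (19), $\beta$ passes at level $j_0$. The selected level $\hat\jmath$ is therefore at least $j_0$.

Third, we turn bounds on the scores into bounds on the error. For a unit vector $v$ of the empirical norm, $D(v)'v=1$, and Hölder's inequality gives $|D(v)'t|\le\|t\|_{s(j),n}$. These norms are uniformly equivalent to the Euclidean norm by Lemma 1(iii). Thus, for any $t\ne0$, some normalized net point $v$ is within $O(1/\lambda)$ of $t/\|t\|_{s(j),n}$, and it satisfies
$$D(v)'t\ge\{1-O(1/\lambda)\}\|t\|_{s(j),n}.$$
Lemma 3(i) holds for all pairs simultaneously with probability tending to one. Together with Lemma 1(iii) and the continuity of the norm in $s$, it gives, for $j_0\le j\le j_1$,
$$\|\check\beta-\beta\|_s\le\{1+o(1)\}\,\sigma_j\{Z_j^*(\check\beta)+Z_j^*(\beta)+1\}.\tag{20}$$

If $\hat\jmath\ge j_1$, use (20) at $j_1$, where $Z^*_{j_1}(\check\beta)\le\lambda+\lambda^{1/4}$. By (18), (19) and (7), the error is at most
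$$\{1+o(1)\}\{\lambda\sigma(\delta^*)+B(\delta^*)\}=\{1+o(1)\}\,r_n(\lambda).$$

If $j_0\le\hat\jmath<j_1$, use (20) at $\hat\jmath$, where $Z^*_{\hat\jmath}(\check\beta)\le\lambda^{1/4}$. Here $\sigma_{\hat\jmath}\le C\lambda^{3/(2s+1)}\sigma(\delta^*)\le C\lambda^{3/5}\sigma(\delta^*)$. The error is at most
$$\{1+o(1)\}B(\delta^*)+C\lambda^{17/20}\sigma(\delta^*)\le\{1+o(1)\}\,r_n(\lambda).$$
This proves (i).

**Part (ii).** Take $s_0$ interior to $S'$, and choose $v$ with $\|v\|_{s_0}=1-\epsilon/2$ and $|v|_\circ=(1-\epsilon/2)\Gamma^\circ_{s_0}$. By Lemma 4 and continuity, we can choose a small $\rho$, a number $I<1$, and a closed interval $S_0$ around $s_0$ in the interior of $S'$ such that
$$I_\rho(s,v)\le I,\qquad(1-\epsilon)\Gamma_s^\circ\le(1-\epsilon/4)|v|_\circ\qquad(s\in S_0).$$

As $s$ ranges over $S_0$, $\log r_n(\lambda;s,L)$ covers an interval whose length is of order $\ell$. Hence there are $J\ge\ell/C$ exponents $s^{(j)}\in S_0$ whose radii $r^{(j)}=r_n(\lambda;s^{(j)},L)$ have successive ratios of at least $8/\epsilon$. Define
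$$A_j=\{|T_n-\beta_0-r^{(j)}v|_\circ\le(1-\epsilon/4)\,r^{(j)}|v|_\circ\}.$$
On $A_j$, the ratio $|T_n-\beta_0|_\circ/|v|_\circ$ lies in $[\epsilon r^{(j)}/4,\,2r^{(j)})$. These events are therefore disjoint, and we can choose $j=j_n$ with $\bar P(A_j)\le C/\ell$.

Since $\min S_0>s_1$, Lemma 4(ii) applies to $P_n=P_{r^{(j)}v,\,s^{(j)}}$. Let $\tilde P_n=(1+\Delta_n)\bar P$ be the approximating law, and let $\Lambda_n$ be its log likelihood ratio against $\bar P$ for the whole sample. By (7), (12) and $\sup|\Delta_n|\to0$, under $\tilde P_n$,
$$E\Lambda_n=\{\tfrac12+o(1)\}\,n\!\int\Delta_n^2\,d\bar P\le\{I+o(1)\}\log\ell,\qquad\operatorname{Var}\Lambda_n=O(\log\ell).$$
For $I<I'<1$, Chebyshev's inequality gives
$$\tilde P_n(A_j)\le\tilde P_n(\Lambda_n>I'\log\ell)+\ell^{I'}\bar P(A_j)\to0.$$
Thus $P_n(A_j)\to0$. Outside $A_j$, the error under $P_n$ exceeds $(1-\epsilon)\Gamma^\circ_{s^{(j)}}r^{(j)}$, which proves (ii). ■
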